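# Robust Correlation Clustering in One Pass with Nearly Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** In min-max disagreements with outliers, every pair of $n$ vertices is labeled "+" or "−". We may discard $r$ vertices and must cluster the others so that each has at most $d$ disagreements. This paper studies the memory that a randomized algorithm needs when it reads the labels once. For $d\ge1$ and fixed $\varepsilon\in(0,1]$, we give a polynomial-time algorithm that uses $\tilde O(n+r^2/d)$ bits. Whenever a solution exists, it finds one with at most $(3+\varepsilon)r$ outliers and $O(d/\varepsilon)$ disagreements per vertex. This space is optimal up to polylogarithmic factors when $r$ and $d$ are at most a small constant fraction of $n$. Next, we reduce the instance without any loss in $\tilde O(n(d+1)+r^2)$ bits, which solves cluster vertex deletion in $\tilde O(n+r^2)$ bits. Finally, we show that the additive price $r^2$ is not special to clusterings. With exponential decoding time and free random bits, $\tilde O(\log|\mathcal H|+r^2)$ bits suffice to fit any graph family $\mathcal H$ within a factor $1+\varepsilon$ in both the outliers and the total number of disagreements.

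**Key words:** min-max disagreements; outliers; streaming algorithm; linear sketch; space lower bound

## 1 Introduction

The correlation clustering problem (CorCP) of Bansal et al. [1] asks for a partition of a complete graph whose edges are labeled "+" or "−". A positive edge between two clusters, or a negative edge inside a cluster, is a disagreement, and the total number of disagreements is to be minimized. We are concerned with three lines of work on this problem: local objectives, outliers, and data streams.

Min-max disagreements, due to Puleo and Milenkovic [2], measures a clustering at its worst vertex. Their approximation ratio of 48 was improved to 7 [3], to 5 [4], to 4 [5], and to 3 by Cao et al. [6].

CorCP with outliers, due to Devvrit et al. [7], allows $r$ vertices to be discarded. No finite ratio is possible in polynomial time without exceeding this budget, unless P = NP, and they gave a $(6,6)$-bi-criteria algorithm. Ji et al. [8] combined outliers with the min-max objective and obtained a $(1/\delta,7/(1-14\delta))$-bi-criteria algorithm for $\delta\in(0,1/14)$. Their algorithm rounds a linear program with a variable for every pair of vertices. When no disagreement is allowed, both problems become cluster vertex deletion, which has a 2-approximation [9].

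Without outliers, one pass over the labels and $\tilde O(n)$ bits give constant ratios for the total objective [10–12] and for the min-max objective [6]. Outliers cause a new difficulty. Their edges carry about $nr$ arbitrary bits, and we learn which vertices they are only when the stream ends. For cluster vertex deletion, the best published bound that we know is $\tilde O(r^{O(1)}n)$, by Lokshtanov et al. [13]. With unlimited time, a hash of the whole graph gives $\tilde O(nr)$. We know of no previous streaming algorithm for the problems of Refs. [7, 8].

We show that robustness costs an additive term in the memory, and we determine this term. All our algorithms are randomized and allow labels to change during the stream. Our contributions are the following.

(1) For $d\ge1$, we approximate min-max disagreements with outliers in polynomial time and $\tilde O(n+r^2/d)$ bits, with bi-criteria ratio $(3+\varepsilon,O(1/\varepsilon))$. If $d$ is not given, $\tilde O(n+r^2)$ bits suffice (Theorem 1 and Corollary 1). We have not optimized the constant in $O(1/\varepsilon)$.

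(2) In polynomial time and $\tilde O(n(d+1)+r^2)$ bits, we recover the whole graph except for vertices that every solution discards (Theorem 2). For cluster vertex deletion, this improves the space to $\tilde O(n+r^2)$.

(3) With exponential decoding time and free random bits, we handle an arbitrary graph family $\mathcal H$ in $\tilde O(\log|\mathcal H|+r^2)$ bits (Theorem 3). This yields a $(1+\varepsilon,1+\varepsilon)$-bi-criteria algorithm for CorCP with outliers in $\tilde O(n+r^2)$ bits. It also approximates vertex deletion to any hereditary class within $1+\varepsilon$.

(4) For $r,D\le n/100$, we prove that $\Omega(n+r^2/(D+1))$ bits are needed to guarantee $D$ disagreements per vertex. This holds even if $r$ deletions give a perfect clustering and the algorithm may discard $n/100$ vertices (Theorem 4).

Thus near-linear memory tolerates about $\sqrt{n(d+1)}$ outliers and no more, in the range covered by the lower bound.

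Several ingredients come from earlier work. Hashing vertices into $O(r)$ buckets was used for vertex cover by Chitnis et al. [14], and reconstruction from induced subgraphs appears in Ref. [13]. Decoding a sketch from coarse to fine scales follows Kapralov et al. [15]. We cluster by neighborhood similarity, as in Refs. [5, 6, 11], and charge random deletions in the manner of Pitt [16]. Section 5 uses the specialist update of Freund et al. [17]. The lower bound adapts the argument of Dark and Konrad [18] for vertex cover.

Section 2 gives the definitions. Sections 3–6 prove the four results in order, and Section 7 concludes.

## 2 Min-Max Disagreements in Data Streams

Let $[k]=\{1,\dots,k\}$ and $n=|V|$. We identify a labeled complete graph on $V$ with the graph $G$ of its positive edges, and with the corresponding vector over $\mathbb F_2$. For $v\in W\subseteq V$, let $N_W[v]$ consist of $v$ and its positive neighbors in $W$. Define
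$$\delta_W(u,v)=|N_W[u]\triangle N_W[v]|.$$
This distance satisfies the triangle inequality. For a clustering $\mathcal C$ of $W$, let $\mathcal C(v)$ be the cluster of $v$. The number of disagreements at $v$ is
$$\mathrm{dis}_v(\mathcal C,W)=|N_W[v]\triangle\mathcal C(v)|.$$
The *cluster graph* of $\mathcal C$ joins all pairs that share a cluster.

**Definition 1 (Min-max disagreements with outliers)** An $(r,d)$-solution is a set $O$ with $|O|\le r$, together with a clustering $\mathcal C$ of $V\setminus O$ such that $\mathrm{dis}_v(\mathcal C,V\setminus O)\le d$ for all $v\notin O$. Given $r$, the task is to minimize $d$. CorCP with outliers minimizes the total number of disagreements instead.

**Definition 2 (Bi-criteria approximation)** For either objective, an $(\alpha,\beta)$-bi-criteria algorithm discards at most $\alpha r$ vertices. Its cost is at most $\beta$ times the optimum with $r$ outliers.

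**Definition 3 (One-pass algorithm)** The set $V$ and the parameters $r,d\le n$ are known in advance. All labels start negative, and each item of the stream flips one label. The stream is *insertion-only* if no label is flipped twice. The stream is independent of the algorithm's random bits. The space is the number of bits kept during the pass, and the answer is decoded from them afterwards.

A *linear sketch* is a linear image of $G$ over $\mathbb F_2$. It can be maintained in one pass. For any graph $H$ known to the decoder, the sketch of $G$ yields that of $G\triangle H$.

The notation $\tilde O$ hides polylogarithmic factors in $n$ and the dependence on a fixed $\varepsilon$. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$. We write $c_0$ for a sufficiently large constant.

## 3 Min-Max Disagreements with Outliers

The decoder improves a clustering scale by scale. Suppose that it has a clustering with $O(t)$ disagreements per vertex. After subtracting this clustering, a sample of the pairs at rate about $1/t$ is sparse and can be recovered. The sample is then used to halve the bound on the disagreements.

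### 3.1 Formulation of the sketch

We first show that sparse recovery can ignore a set of vertices that is not known during the pass.

**Lemma 1** For $U\subseteq V$ and integers $\rho,s,\Delta\ge1$, there is a linear sketch of $\tilde O(|U|+s+\rho\Delta+\rho^2)$ bits, including its random bits, with the following property. Let a graph $R$ on $U$ and a set $X\subseteq U$ be independent of these random bits. Suppose that $|X|\le\rho$, and that $R-X$ has at most $s$ edges and maximum degree at most $\Delta$. Then, with high probability, $R-X$ can be computed in polynomial time from $X$ and the sketch of $R$.

**Proof** Hash the vertices independently into $B=10\rho$ buckets. For each unordered pair of buckets, possibly equal, the vertex pairs joining them form a *cell*. Put
$$\mu=2\Delta/B+2s/B^2,\qquad k=1+\lceil10\mu\rceil.$$
For each cell, store the syndrome of a binary BCH code that corrects $k$ errors [19]. The syndrome has $O(k\log n)$ bits. It determines the edges of the cell in polynomial time whenever there are at most $k$ of them.

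Fix distinct $u,v\notin X$. With probability at least $4/5$, neither of their buckets contains a vertex of $X$. Another edge of $R-X$ falls into the cell of $uv$ with probability $1/B$ if it meets $\{u,v\}$, and at most $2/B^2$ otherwise. The expected number of such edges is at most $\mu$. By Markov's inequality, the cell is decoded correctly with probability at least $0.7$.

Take $O(\log n)$ independent copies and decide each pair by majority. The total size is $\tilde O(|U|+B^2k)$, as required. ■

Fix $d\ge1$ and $\varepsilon\in(0,1]$, and put
$$\eta=\varepsilon/500,\qquad \Lambda=\lceil c_0\eta^{-1}\log n\rceil,\qquad t_j=2^jd/\eta.$$
The *scales* are $t_0,\dots,t_J$, where $J=O(\log n)$ is the least index with $t_J\ge n$. At scale $t$, let
$$g=\max\{1,\lfloor t/\Lambda\rfloor\},\qquad \tau=t/g.$$
Then $\tau\le2\Lambda$, and either $g=1$ or $\tau\ge\Lambda$.

A *round sketch* of scale $t$ assigns the vertices independently and uniformly to groups $V_1,\dots,V_g$. For each $i\in[g]$, it stores the sketch of Lemma 1 on $U_i=V_i\cup V_1$, with
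$$\rho=\lceil9r/g\rceil+\Lambda,\qquad\Delta=1300\Lambda,\qquad s=(|U_i|+1)\Delta.$$

The next property is trivial for $g=1$. Otherwise it follows from the Chernoff bound, since $\eta\tau\ge c_0\log n$.

**Property 1** For every set $A\subseteq V$ that is independent of the partition, with high probability,
$$\big|\,g|A\cap V_i|-|A|\,\big|\le0.01\max\{|A|,\eta t\}\quad\text{for all }i\in[g].$$

Call $(W,\mathcal C)$ *$t$-admissible* if $|V\setminus W|\le4r$ and $\mathrm{dis}_v(\mathcal C,W)\le320t$ for all $v\in W$.

**Lemma 2** Let $(W,\mathcal C)$ be $t$-admissible and independent of a round sketch of scale $t$. With high probability, the sketch has $\tilde O(n+r^2/d)$ bits and reveals $G[W\cap U_i]$ for every $i$.

**Proof** Let $R$ be the symmetric difference of $G$ and the cluster graph of $\mathcal C$. By Property 1, $|U_i\setminus W|\le\rho$, and $R[W\cap U_i]$ has maximum degree at most $2\cdot1.01\cdot320\tau\le\Delta$. So Lemma 1 recovers $R[W\cap U_i]$, and hence $G[W\cap U_i]$.

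Property 1 also gives $\sum_i|U_i|\le n+g|V_1|=O(n)$. The total size is therefore $\tilde O(n+r+g+r^2/g)$. Finally, $g=O(n)$ and $g\ge t/(2\Lambda)\ge d/(2\Lambda)$. ■

### 3.2 Algorithm

By Lemma 2, the decoder can compute, for all $u,v\in W$,
$$\hat n(v)=g\,|N_W[v]\cap V_1|,\qquad \hat\delta(u,v)=g\,|(N_W[u]\triangle N_W[v])\cap V_1|.$$
It divides $W$ into three types.

- A vertex $v$ is *low* if $\hat n(v)\le110t$.
- Otherwise, $v$ is *regular* if at most a $1/20$ fraction of the vertices $a\in N_W[v]\cap V_1$ have $\hat\delta(v,a)>t/2$.
- All remaining vertices are *suspects*.

If there are few suspects, we discard them and cluster the rest. If there are many, discarding them may be wasteful, so we delete random triples inside the groups. For $v\in U\subseteq W\cap V_i$, let
$$L_U(v)=\{a\in N_U[v]:\delta_U(v,a)\ge\tau/8\}.$$

**Algorithm 1 Scale-by-scale clustering algorithm**

**Input:** $r$, $d$, $\varepsilon$, and $\lceil c_0(J+1)/\varepsilon\rceil$ independent round sketches for each scale.

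**Output:** A set of outliers and a clustering, or "abort".

1. Let $W:=V$ and $t:=t_J$, and let $\mathcal C$ consist of singletons.
2. Start a round by decoding an unused round sketch of scale $t$. Abort if none is left. Let $S$ be the set of suspects.
3. If $|S|>\varepsilon r/(2(J+1))$, go to Step 6.
4. Delete $S$ from $W$. Join regular vertices $u,v$ when $\hat\delta(u,v)\le3t$. Let $\mathcal C$ consist of the resulting components, with the low vertices as singletons.
5. If $t=t_0$, return $V\setminus W$ and $\mathcal C$. Otherwise, halve $t$ and go to Step 2.
6. For each $i\in[g]$, let $U:=W\cap V_i$. While some $v\in U$ has $|L_U(v)|\ge\tau$:
   - choose $a$ uniformly from $L_U(v)$;
   - choose $b$ uniformly from $N_U[v]\triangle N_U[a]$;
   - delete $v,a,b$ from $U$, $W$, and $\mathcal C$.
7. If Step 6 has deleted more than $(3+\varepsilon/2)r$ vertices over all rounds, abort. Otherwise, go to Step 2.

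### 3.3 Theoretical analysis of the bi-criteria ratio

Consider a round that starts with a $t$-admissible pair $(W,\mathcal C)$. Its sketch is independent of all earlier rounds. We apply Property 1 only to $O(n^2)$ sets determined before the round, and we assume that these applications and Lemma 2 succeed.

Write $N[v]=N_W[v]$, $\delta=\delta_W$, and
$$n_v=|N[v]|,\qquad F_v(x)=\{a\in N[v]:\delta(v,a)>x\}.$$

**Property 2** The three types satisfy the following.

(1) If $v$ is low, then $n_v\le112t$. Otherwise, $n_v\ge108t$.

(2) If $v$ is regular, then $|F_v(t)|\le n_v/10$.

(3) If $v$ is a suspect, then $|F_v(t/3)|\ge n_v/25$.

**Proof** Item (1) is Property 1 for $N[v]$. Property 1 also shows that $\delta>t$ implies $\hat\delta>t/2$, and that $\hat\delta>t/2$ implies $\delta>t/3$. A regular vertex therefore has $g|F_v(t)\cap V_1|\le1.01n_v/20$. A suspect has $g|F_v(t/3)\cap V_1|>0.99n_v/20$. Applying Property 1 to $F_v(t)$ and $F_v(t/3)$ gives (2) and (3). ■

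#### 3.3.1 Number of disagreements

**Lemma 3** After Step 4, every remaining vertex has at most $160t$ disagreements.

**Proof** All neighborhoods below are taken before $S$ is deleted. A low vertex has at most $112t$ disagreements. For regular $v$, let $A_v=N[v]\setminus F_v(t)$, so that $|A_v|\ge0.9n_v$. For regular $u$ and $v$,
$$|N[u]\cap N[v]|>(n_u+n_v)/10\ \Longrightarrow\ \delta(u,v)\le2t,\tag{1}$$
because the hypothesis forces $A_u\cap A_v\ne\varnothing$.

If $\delta(u,v)\le4t$, then $|N[u]\cap N[v]|\ge(n_u+n_v)/2-2t$, and Formula (1) applies. So no distance between regular vertices lies in $(2t,4t]$. Hence $\delta\le2t$ is an equivalence relation on them. By Property 1, it coincides with $\hat\delta\le3t$, so its classes are the new clusters. Fix a regular vertex $v$.

*Negative non-cut edges.* Let $w\notin N[v]$ be in the class of $v$. Then $N[w]$ contains at least $|A_v|-2t\ge|A_v|/2$ vertices of $A_v$. Each vertex of $A_v$ has at most $t$ neighbors outside $N[v]$. So there are at most $2t$ such vertices $w$.

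*Positive cut edges.* If $n_v\le150t$, there are at most $150t$ of them. Suppose that $n_v>150t$. Each $a\in A_v$ has $|N[v]\setminus N[a]|\le t$. Hence all but at most $10t$ vertices $w\in N[v]$ satisfy
$$|N[w]\cap A_v|\ge0.9|A_v|\ge0.81n_v.\tag{2}$$
Such a vertex $w$ has $n_w>112t$. If it survives Step 4, it is therefore regular. Each $a\in A_w$ then has $|N[a]\cap A_v|\ge0.81n_v-t\ge0.8n_v$. Counting these incidences from both sides gives
$$0.9n_w\cdot0.8n_v\le\sum_{a\in A_v}n_a\le n_v(n_v+t),$$
so $n_w\le1.5n_v$. Formulas (1) and (2) now place $w$ in the class of $v$. Thus $v$ has at most $10t$ positive cut edges. ■

#### 3.3.2 Number of outliers

The next lemma bounds the number of rounds. It uses the previous clustering to show that one deleted vertex can account for only a constant number of suspects.

**Lemma 4** An execution of Step 6 deletes at least $|S|/c_1$ vertices, where $c_1$ is an absolute constant.

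**Proof** Fix a group. Let $U=W\cap V_i$ before the step, and let $Q\subseteq U$ be the set deleted from it. For a suspect $v\in U$, put $F_v=F_v(t/3)\cap U$. Properties 1 and 2 give
$$|F_v|\ge4\tau,\qquad|F_v|\ge|N_U[v]|/26,\qquad\delta_U(v,a)\ge\tau/4\ \ (a\in F_v).\tag{3}$$
For the analysis, form a random triple $T_v=\{v,a,b\}$ by choosing $a$ uniformly from $F_v$ and then $b$ uniformly from $N_U[v]\triangle N_U[a]$.

We claim that $T_v$ meets $Q$ with probability at least $3/8$. This is clear if $v\in Q$. Otherwise, $|L_{U\setminus Q}(v)|<\tau$, so $a\notin L_{U\setminus Q}(v)$ with probability at least $3/4$. For such $a$, either $a\in Q$ or
$$\delta_{U\setminus Q}(v,a)<\tau/8\le\delta_U(v,a)/2.$$
In the latter case, $b\in Q$ with probability at least $1/2$. This proves the claim.

It remains to show that every $x\in U$ has load
$$\sum_{v\in S\cap U}\Pr[x\in T_v]=O(1).$$
Let $C(x)=\mathcal C(x)\cap U$. Admissibility and Property 1 give $|N_U[x]\triangle C(x)|\le324\tau$. Define a symmetric matrix on $U$ by
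$$M(x,y)=\frac{\mathbf 1[y\in C(x)]}{|C(x)|}+\frac{\mathbf 1[xy\text{ is a disagreement of }\mathcal C]}{\tau}.$$
Its row and column sums are at most 325.

First, $\Pr[a\mid v]=O(M(v,a))$. This follows from Formula (3) if $va$ is a disagreement. Otherwise $a\in C(v)$, and $|C(v)|\le|N_U[v]|+324\tau=O(|F_v|)$.

Second, $\Pr[b\mid v,a]=O(M(v,b)+M(a,b))$. This follows from Formula (3) if $vb$ or $ab$ is a disagreement. Otherwise $b$ lies in exactly one of $C(v)$ and $C(a)$; call it $C$. These two clusters are then disjoint, so $\delta_U(v,a)\ge|C|-648\tau$. With Formula (3), this gives $|C|=O(\delta_U(v,a))$, as needed.

The load of $x$ is therefore at most
$$1+O\Big(\sum_vM(v,x)+\sum_{v,a}M(v,a)M(a,x)\Big)=O(1).$$
Summing over $x\in Q$ gives $\frac38|S\cap U|=O(|Q|)$. Now sum over the groups. ■

Each execution of Step 6 thus deletes more than $\varepsilon r/(2c_1(J+1))$ vertices. At most $7c_1(J+1)/\varepsilon$ executions pass the test in Step 7, so the round sketches do not run out.

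**Lemma 5** If an $(r,d)$-solution exists, Algorithm 1 aborts with probability at most $1/3$.

**Proof** Fix such a solution $(O^*,\mathcal C^*)$. Let $E_v$ be the set of vertices that form a disagreement with $v$ in it, with $E_v=\varnothing$ for $v\in O^*$. Since $|E_v|\le d\le\eta t$, Property 1 gives $|E_v\cap V_i|\le1.01\eta\tau$.

Call a deleted triple *wasted* if it misses $O^*$. Every deleted triple consists of three distinct vertices that span exactly two positive edges. It therefore contains a disagreement in any clustering. So a wasted triple has $a\in E_v$ or $b\in E_v\cup E_a$. Given all previous choices, this has probability at most
$$\frac{1.01\eta\tau}{\tau}+\frac{2.02\eta\tau}{\tau/8}\le18\eta.$$

Let $Y$ count the wasted triples drawn before any high-probability event fails. The triples are disjoint, so at most $r$ of them are not wasted. Thus $\mathbb E Y\le18\eta(r+\mathbb EY)$, and $\mathbb EY\le19\eta r$.

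An abort in Step 7 requires $Y>\varepsilon r/6$. This has probability zero if $r=0$, and at most $114\eta/\varepsilon<1/4$ otherwise. Adding the failure probabilities gives the bound. ■

Lemmas 2–5 give our first theorem.

**Theorem 1** Fix $\varepsilon\in(0,1]$. Given $r\ge0$ and $d\ge1$, there is a one-pass polynomial-time algorithm that uses $\tilde O(n+r^2/d)$ bits. With high probability, it either returns a $((3+\varepsilon)r,\ 80000d/\varepsilon)$-solution or correctly reports that no $(r,d)$-solution exists.

**Proof** Unless the algorithm aborts, Step 6 deletes at most $(3+\varepsilon/2)r$ vertices in total. Step 4 deletes at most $\varepsilon r/2$ in total. The initial pair is admissible because $t_J\ge n$. Deletions create no disagreements, and Lemma 3 preserves admissibility when $t$ is halved. By induction, every round starts with an admissible pair, and any output has at most $160t_0=80000d/\varepsilon$ disagreements per vertex. This does not require an $(r,d)$-solution to exist.

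Run $O(\log n)$ independent copies and return any output. If all copies abort, report that there is no solution. By Lemma 5, this report is correct with high probability. There are $O(\log^3n)$ round sketches in all, so Lemma 2 gives the space bound. ■

The decoder also fits in this space. It keeps only the clustering and the sparse contents of the decoded cells, and recomputes all counts when needed.

## 4 Exact Min-Max Disagreements with Outliers

We now use the approximate solution to recover all of the graph that an exact solution can use.

**Theorem 2** Given $r,d\ge0$, there is a one-pass polynomial-time algorithm that uses $\tilde O(n(d+1)+r^2)$ bits. With high probability, it either correctly reports that no $(r,d)$-solution exists, or returns a set $O_0$ and the graph $G-O_0$, where every $(r,d)$-solution discards all of $O_0$.

**Proof** Apply Theorem 1 with $\varepsilon=1$ and $d+1$ in place of $d$. Unless it reports that there is no solution, we obtain a set $X$ with $|X|\le4r$ and a clustering $\mathcal C$ of $V\setminus X$. Each vertex has at most $\Delta_0=80000(d+1)$ disagreements in $\mathcal C$. Put $\lambda=\Delta_0+2d+5r$.

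Suppose that some $(r,d)$-solution keeps a vertex $x\in X$. We claim that $|N_V[x]\triangle C|\le\lambda$ for some $C\in\mathcal C\cup\{\varnothing\}$. If the cluster of $x$ in that solution lies inside $X$, then $|N_V[x]|\le5r+d$, and $C=\varnothing$ works. Otherwise, the cluster contains a vertex $w\notin X$. Then
$$\delta_V(x,w)\le2d+r,\qquad|N_V[w]\triangle\mathcal C(w)|\le\Delta_0+4r,$$
so $C=\mathcal C(w)$ works.

We test these distances as in Ref. [20]. Choose $O(\log n)$ random sets, each containing every vertex independently with probability $1/(4\lambda)$. For every $v$, store the parity of the intersection of $N_V[v]$ with each set. This takes $\tilde O(n)$ bits. A set of size $z$ gives odd parity with probability $(1-(1-1/(2\lambda))^z)/2$. This probability increases with $z$ and has a constant gap between $z=\lambda$ and $z=2\lambda$. So, with high probability, we can accept all pairs $(x,C)$ at distance at most $\lambda$ and reject all those at distance more than $2\lambda$.

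Let $O_0$ consist of those $x\in X$ for which every $C$ is rejected. By the claim, every $(r,d)$-solution discards $O_0$. For each $x\in X\setminus O_0$, choose an accepted set $C_x$. Let $H$ be the cluster graph of $\mathcal C$ together with all edges from each such $x$ to $C_x$.

The graph $(G\triangle H)-O_0$ has maximum degree at most $2\lambda$ and at most $n\Delta_0+8r\lambda$ edges. An independent sketch from Lemma 1, with $\rho=4r+1$, recovers it in $\tilde O(n(d+1)+r^2)$ bits. Together with $H$, it represents $G-O_0$. ■

The $(r,d)$-solutions of $G$ correspond exactly to the $(r-|O_0|,d)$-solutions of $G-O_0$. Any offline algorithm can now be run on $G-O_0$.

**Corollary 1** One pass and $\tilde O(n+r^2)$ bits suffice for each of the following tasks, with high probability.

(1) Find a cluster vertex deletion set of size at most $r$, or report that none exists, in time $3^rn^{O(1)}$.

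(2) For fixed $\varepsilon\in(0,1]$, compute a $(3+\varepsilon,O(1/\varepsilon))$-bi-criteria approximation for min-max disagreements with outliers in polynomial time, without knowing the optimum.

**Proof** For (1), use Theorem 2 with $d=0$ and branch on induced three-vertex paths. For (2), run the 2-approximation of Ref. [9] on the same graph $G-O_0$, and accept if at most $2r$ vertices are discarded in total. This succeeds when the optimum is zero. In the same pass, run Theorem 1 for $d=1,2,4,\dots$ and for $d=n$. If the first test fails, return the solution for the smallest successful $d$. ■

## 5 Arbitrary Graph Families with Outliers

In this section, the cluster graphs are replaced by an arbitrary family $\mathcal H$ of graphs on $V$. The decoder enumerates $\mathcal H$, and the random bits are not counted as space. For a fixed problem, Newman's argument [21] reduces them to $O(\log n)$ bits, at the price of a non-uniform algorithm.

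### 5.1 Definition and formulation of the sketch

**Definition 4 (Hypothesis)** A hypothesis is a pair $(O,H)$ with $|O|\le r$ and $H\in\mathcal H$. It is *valid* if $G-O=H-O$. It is *awake* on a set $U$ if $O\cap U=\varnothing$.

Let $r\ge1$ and $1/n\le\varepsilon\le1$. Let $m\le n^{O(1)}$ satisfy $|\mathcal H|(n+1)^r\le2^m$, so that there are at most $2^m$ hypotheses.

A *random set* contains each vertex independently with probability $q=1/(20r)$. A *$k$-bit fingerprint* consists of $k$ independent uniform linear forms over $\mathbb F_2$. Two distinct graphs on the same set have equal fingerprints with probability $2^{-k}$. The sketch has two parts, and all its random choices are independent.

- For $T=\lceil c_0m/\varepsilon\rceil$ random *training sets* $U_1,\dots,U_T$, it stores a 3-bit fingerprint of $G[U_i]$.
- For $\lceil c_0r^2\log n\rceil$ random *checking sets* $U$, it stores a $\lceil c_0\log n\rceil$-bit fingerprint of $G[U]$.

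Given weights $w$ on the hypotheses, we say that $w$ *predicts* a graph $K$ on $U$ if the awake hypotheses with $H[U]=K$ carry more than half of the awake weight.

**Algorithm 2 Prediction-based decoding algorithm**

1. Let $w_0$ be the uniform distribution on the hypotheses.
2. For $i=1,\dots,T$, obtain $w_i$ from $w_{i-1}$ as follows. Among the hypotheses awake on $U_i$, give weight zero to those for which $H[U_i]$ has the wrong fingerprint. Rescale the other awake hypotheses to preserve the total awake weight. If no awake weight would remain, let $w_i=w_{i-1}$.
3. For each $i$, each checking set $U$, and each pair $uv$ in $U$, consider the at most two graphs $K$ on $U$ for which $w_i$ predicts both $K-u$ and $K-v$. If $K$ has the stored fingerprint, *report* the label of $uv$ in $K$.

### 5.2 Theoretical analysis of the recovery

Fix a valid hypothesis $(O^*,H^*)$. Call $U$ a *mistake* of $w$ if $U\cap O^*=\varnothing$ and $w$ does not predict $G[U]$.

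**Lemma 6** With high probability, there is an index $i$ such that a fresh random set is a mistake of $w_i$ with probability less than $\varepsilon/400$.

**Proof** The total weight is always one. The weight of $(O^*,H^*)$ is initially at least $2^{-m}$ and never decreases.

Suppose that $U_{i+1}$ is a mistake of $w_i$. The hypotheses that are right on $U_{i+1}$ carry at most half of the awake weight. Those that are wrong but pass the fingerprint carry an expected fraction of at most $1/8$. With probability at least $1/2$, this fraction is at most $1/4$. In that case the weight of $(O^*,H^*)$ grows by a factor of at least $4/3$, which can happen at most $3m$ times.

Until the required index appears, each step causes such growth with conditional probability at least $\varepsilon/800$. The lemma therefore fails with probability at most $\Pr[\mathrm{Bin}(T,\varepsilon/800)\le3m]$. This is $e^{-\Omega(c_0m)}$, and $m\ge\log_2n$. ■

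**Lemma 7** Let $w_i$ be as in Lemma 6, and let
$$Z=\{u\in V:\Pr[U\text{ is a mistake of }w_i\mid u\in U]\ge1/10\}.$$
Then $|Z|\le\varepsilon r$.

**Proof** Otherwise, choose $Z'\subseteq Z$ of size $\lfloor\varepsilon r\rfloor+1$. The number $y=q|Z'|$ satisfies $\varepsilon/20<y\le1/10$. Let $Y=|U\cap Z'|$, and let $I$ indicate that $U$ is a mistake. Since $YI\le I+\binom Y2$,
$$\frac y{10}\le\mathbb E[YI]<\frac\varepsilon{400}+\frac{y^2}2\le\frac\varepsilon{400}+\frac y{20}.$$
This gives $y<\varepsilon/20$, a contradiction. ■

**Theorem 3** With the parameters of Section 5.1, the sketch has $O(m/\varepsilon+r^2\log^2n)$ bits and depends on $\mathcal H$ only through $m$. With high probability, Algorithm 2 reports no wrong label. For any fixed valid hypothesis $(O^*,H^*)$, with high probability there is a set $Z$ with $|Z|\le\varepsilon r$ such that every pair disjoint from $O^*\cup Z$ is reported.

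**Proof** Step 3 tests polynomially many graphs, all independent of the checking fingerprints. With high probability, no wrong graph passes.

Take $w_i$ and $Z$ from Lemmas 6 and 7. They are independent of the checking sets. Fix distinct $u,v\notin O^*\cup Z$, and condition a checking set $U$ on containing both. Then $U\setminus\{v\}$ is a random set conditioned to contain $u$ and to omit $v$. It is a mistake with probability at most $0.1/(1-q)\le1/9$. The same holds for $U\setminus\{u\}$. Moreover, $U$ meets $O^*$ with probability at most $1/20$.

With conditional probability more than $1/2$, none of these three events occurs. Then Step 3 tests $G[U]$ and reports $uv$. Each checking set thus reports $uv$ with probability at least $q^2/2$. Independence and a union bound over the pairs finish the proof. ■

### 5.3 Applications

**Corollary 2** Let $\Pi$ be a hereditary class with at most $2^{m_0}$ graphs on any fixed set of at most $n$ vertices. With free random bits and unrestricted decoding time, one pass and
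$$O\big((m_0+r\log n)/\varepsilon+r^2\log^2n\big)$$
bits suffice to do the following with high probability: find a set $O$ with $|O|\le(1+\varepsilon)r$ and $G-O\in\Pi$, or correctly report that $r$ deletions do not suffice.

**Proof** Let $\mathcal H$ consist of the graphs of $\Pi$ on the sets $V\setminus O$ with $|O|\le r$, with the vertices of $O$ added as isolated vertices. We may take $m=m_0+2r\log_2(n+1)$. Search for a set $O$ of size at most $(1+\varepsilon)r$ such that all pairs disjoint from $O$ are reported and $G-O\in\Pi$. If $r$ deletions suffice, then $O^*\cup Z$ qualifies by Theorem 3 and heredity. ■

Forests, planar graphs, interval graphs, and cographs all have $m_0=O(n\log n)$. For each of them and fixed $\varepsilon$, the space is $\tilde O(n+r^2)$.

Next we allow disagreements. Let $\mathrm{cost}(O,H)$ be the number of edges of $(G\triangle H)-O$. Let $\mathrm{OPT}$ be its minimum over $|O|\le r$ and $H\in\mathcal H$.

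**Corollary 3** Fix $\varepsilon>0$. With free random bits and unrestricted decoding time, one pass and $\tilde O(\log|\mathcal H|+r^2)$ bits suffice to find, with high probability, a set $O$ and a graph $H\in\mathcal H$ with
$$|O|\le(1+\varepsilon)r,\qquad\mathrm{cost}(O,H)\le(1+\varepsilon)\mathrm{OPT}.$$
In this model, CorCP with outliers therefore has a $(1+\varepsilon,1+\varepsilon)$-bi-criteria algorithm that uses $\tilde O(n+r^2)$ bits.

**Proof** Assume that $\varepsilon\le1/2$, and put $m_1=\log_2|\mathcal H|+2r\log_2(n+1)$. For each power of two $D\le n^2$, form a set $P$ by sampling the pairs independently with probability
$$p=\min\{1,c_0m_1/(\varepsilon^2D)\}.$$
Let $\hat c(O,H)$ be the number of sampled disagreements divided by $p$. By the Chernoff bound, with high probability, all $(O,H)$ with $|O|\le2r$ satisfy
$$|\hat c(O,H)-\mathrm{cost}(O,H)|\le\varepsilon\max\{\mathrm{cost}(O,H),D\}.\tag{4}$$

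Apply Theorem 3 to the graph $G\cap P$ and the family
$$\{(H\cap P)\triangle E:\ H\in\mathcal H,\ |E|\le2pD\}.$$
The logarithm of the size of this family is $\tilde O(m_1)$.

Give a score to every $(O,H)$ such that $|O|\le(1+\varepsilon)r$ and all pairs disjoint from $O$ are reported. The score is $\hat c$ if $p=1$, and $(\hat c+\varepsilon D)/(1-\varepsilon)$ otherwise. By Formula (4), it is at least the true cost. Return a pair of minimum score over all $D$.

Let $(O^*,H^*)$ be optimal, and let $D\ge1$ be the least power of two with $D\ge\mathrm{OPT}$. By Formula (4), at most $2pD$ of its disagreements are sampled. So the new family has a valid hypothesis with outlier set $O^*$, and $(O^*\cup Z,H^*)$ receives a score. If $\mathrm{OPT}=0$, then $p=1$ and this score is zero. Otherwise $D<2\,\mathrm{OPT}$, and the score is at most $(1+4\varepsilon)\mathrm{OPT}/(1-\varepsilon)$. Rescaling $\varepsilon$ proves the first statement. The second follows because there are at most $n^n$ cluster graphs. ■

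## 6 Space Lower Bound

Let $n$ be large and $0\le r,D\le n/100$. Consider a one-pass algorithm with $\ell$ bits of memory, free random bits, and unlimited time. Assume that, on every insertion-only stream whose graph has an $(r,0)$-solution, it returns an $(n/100,D)$-solution with probability at least $2/3$.

We use the following observation from Ref. [5].

**Property 3** In a solution with at most $D$ disagreements per vertex, two non-outliers with more than $2D$ common positive neighbors among the non-outliers share a cluster.

Indeed, if they are separated, each common neighbor causes a disagreement at one of them.

**Lemma 8** We have $\ell=\Omega(n)$.

**Proof** Let $G$ consist of two cliques on $A$ and $V\setminus A$, where $A$ is uniformly random. With probability $1-o(1)$, both have at least $n/4$ vertices. By Property 3, a correct output then places the non-outliers of each clique in one cluster. These two clusters differ, since otherwise a vertex has more than $D$ disagreements.

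So each output is correct for at most $2^{1+n/100}$ of these sets $A$. For some fixed choice of the random bits, the algorithm succeeds on at least $2^{n-1}$ of them, and it has at most $2^\ell$ outputs. Hence $\ell\ge0.99n-2$. ■

**Lemma 9** If $r\ge2(2D+1)$, then $\ell=\Omega(r^2/(D+1))$.

**Proof** Put $b=2D+1$, $k_1=\lfloor r/2\rfloor$, and $k_2=\lfloor r/(2b)\rfloor$. Designate $\lfloor n/2\rfloor$ vertices as *rows*. From the other vertices, form $\lfloor n/(2b)\rfloor$ disjoint *blocks* of size $b$. Let $A$ be a uniformly random binary matrix indexed by rows and blocks.

Independently, order the rows and the blocks at random, and choose $(i,j)$ uniformly from $[k_1]\times[k_2]$. The *window* consists of the entries whose row has rank at least $i$ and whose block has rank at least $j$. The *target* $(x,y)$ is the entry with ranks $(i,j)$.

The first part of the stream inserts all pairs, except those between a row and a block whose entry is zero. The second part inserts the missing pairs for all entries of the window other than the target. Each part lists its pairs in a fixed order. Deleting the first $i$ rows and the first $j-1$ blocks leaves a positive clique, so an $(r,0)$-solution exists.

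Let $M$ be the memory after the first part. Fix the two orders and the algorithm's random bits, and index $A$ by ranks. By the chain rule for mutual information,
$$\sum_{(i,j)\in[k_1]\times[k_2]}I(A_{ij};M\mid\text{all lexicographically later entries})\le\ell.$$
The other entries of the window are among these later entries. The entries are independent, so conditioning on fewer of them cannot increase the information. Averaging, we obtain
$$I(A_{xy};M\mid\mathcal K)\le\ell/(k_1k_2),\tag{5}$$
where $\mathcal K$ consists of the orders, the random bits, $(i,j)$, and the other entries of the window.

From $M$ and $\mathcal K$ we can finish the run and obtain the outlier set $O$. Say that $O$ *covers* the target if $|O|\le n/100$ and $O$ contains either $x$ or more than half of $y$. We guess $A_{xy}=0$ exactly when $O$ covers the target.

Suppose that $A_{xy}=0$ and the output is correct. If the target is not covered, then $x$ and at least $D+1$ vertices of $y$ are non-outliers. All other rows of the window are their common neighbors, and more than $2D$ of these rows are non-outliers. By Property 3, $x$ shares a cluster with these $D+1$ vertices, which gives it too many disagreements. So the probability that $A_{xy}=0$ and the guess is wrong is at most $1/6$.

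If $A_{xy}=1$, the stream equals the one whose second part fills the entire window. That stream depends only on $A$ and on the window as a set. Given these and the random bits, the target is uniform in the window. The window has at least $0.48n$ rows and at least $0.48n/b$ blocks. So the output on that stream covers the target with probability at most
$$\frac{n/100}{0.48n}+\frac{2n/(100b)}{0.48n/b}=\frac1{16}.$$

The guess is therefore wrong with probability at most $1/6+1/16<1/4$. The bit $A_{xy}$ is uniform given $\mathcal K$, so Fano's inequality shows that the left side of Formula (5) exceeds $0.18$. Thus $\ell\ge0.18k_1k_2=\Omega(r^2/(D+1))$. ■

If $r<2(2D+1)$, then $r^2/(D+1)\le4r\le n$, and Lemma 8 suffices. We obtain the following theorem.

**Theorem 4** Let $0\le r,D\le n/100$. Suppose that a one-pass algorithm returns an $(n/100,D)$-solution with probability at least $2/3$ on every insertion-only stream whose graph has an $(r,0)$-solution. Then it uses $\Omega(n+r^2/(D+1))$ bits, even with free random bits and unlimited time.

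Taking $D=O(d)$ shows that Theorem 1 is optimal up to polylogarithmic factors when $r$ and $d$ are at most a small constant fraction of $n$. Taking $D=0$ covers every $(\alpha,\beta)$-bi-criteria algorithm with $\alpha r\le n/100$ and finite $\beta$, for either objective. In that range, Corollary 1 and the clustering case of Corollary 3 are also optimal up to polylogarithmic factors.

## 7 Conclusion

For $r$ and $d$ up to a small constant fraction of $n$, constant bi-criteria approximation of min-max disagreements with outliers has one-pass space complexity $\tilde\Theta(n+r^2/(d+1))$. In the same range of $r$, the bound is $\tilde\Theta(n+r^2)$ for finding a cluster vertex deletion set. It is also $\tilde\Theta(n+r^2)$ for CorCP with outliers, given free random bits and unrestricted decoding time. We leave two questions open.

(1) Can CorCP with outliers be approximated in $\tilde O(n+r^2)$ bits with a polynomial-time decoder?

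(2) How quickly does the term $r^2/(d+1)$ decrease when further passes are allowed?
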